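# Optimal Estimation for Forest Matrix of Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The forest matrix of a signed graph determines node centralities and the equilibrium of signed opinion dynamics. Sun and Zhang estimate each of its $n$ diagonal entries within $\epsilon$ in total time $O((\alpha/\beta)^2n\epsilon^{-2})$, where $\alpha/\beta$ depends on the negative cycles and can be exponential in $n$. We determine the complexity of this problem in terms of $n$ and $\epsilon$. Our main result applies to all undirected signed graphs and, more generally, to all Eulerian signed digraphs. After $\widetilde O(n\epsilon^{-2/3})$ preprocessing time, any entry of the forest matrix can be estimated within $\epsilon$ in $\widetilde O(\epsilon^{-2/3})$ time, whatever the signs, the degrees and the number of edges. For arbitrary signed digraphs, we remove the factor $(\alpha/\beta)^2$ and strengthen the guarantee to relative error. Unconditional lower bounds show that both running times for the diagonal are optimal, the first up to logarithmic factors, whenever they are at most quadratic in $n$.

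## 1 Introduction

For a graph with Laplacian $L$, the forest matrix is $Q=(I+L)^{-1}=(q_{ij})$. Its entries count spanning rooted forests [4] and define forest distances and centralities [13, 21]. When edges carry signs, $Q$ maps internal opinions to equilibrium opinions in the signed Friedkin–Johnsen model. Direct inversion is too expensive for large networks, and even reading every edge may cost more than the required accuracy warrants.

Sun and Zhang [20] proved a forest matrix theorem for signed digraphs and derived a sampling algorithm from it. Their main algorithmic guarantee [20, Theorem 6.4] estimates each $q_{ii}$ within $\epsilon$, with failure probability $O(\delta)$, in total expected time
$$O\big((\alpha/\beta)^2\,n\,\epsilon^{-2}\log(2/\delta)\big).$$
Here $\alpha$ and $\beta$ are the maximum and the mean weight of a generalized spanning converging forest, and a forest with $c$ negative cycles has weight $2^c$. An undirected triangle with three negative edges has 18 such forests, of total weight 20. Hence $n/3$ disjoint triangles already give $\alpha/\beta=(9/5)^{n/3}$.

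This leaves two questions: whether the factor $\alpha/\beta$ is needed, and whether the Monte Carlo rate $\epsilon^{-2}$ is needed. We answer both. Our contributions are as follows.

(i) For Eulerian signed digraphs, which include all undirected signed graphs, we estimate the diagonal, or any other $n$ entries, within $\epsilon$ in $\widetilde O(n\epsilon^{-2/3})$ time (Theorem 6.3). This is our main result.

(ii) For arbitrary signed digraphs, a short combination of known ideas gives relative error $\epsilon$ in expected time $O(n\epsilon^{-2}\log(2/\delta))$ (Theorem 4.1).

(iii) We prove matching lower bounds (Theorem 7.1). They also show that (i) extends neither to all digraphs nor to relative error.

The table gives the resulting complexity of estimating the diagonal with constant success probability per entry. Each bound is tight in the range where it is at most $n^2$.

| Signed graphs | Additive error $\epsilon$ | Relative error $\epsilon$ |
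|---|---|---|
| Undirected or Eulerian | $\widetilde\Theta(n\epsilon^{-2/3})$ | $\Theta(n\epsilon^{-2})$ |
| Arbitrary directed | $\Theta(n\epsilon^{-2})$ | $\Theta(n\epsilon^{-2})$ |

## 2 Related Work

For unsigned graphs, the diagonal of $Q$ has been estimated with Laplacian solvers and random projections [13], with spanning trees [21], and with spanning forests [19]. The last method builds on Wilson's algorithm [22] and attains relative error $\epsilon$ in $\widetilde O(n\epsilon^{-2})$ time. Signs can be removed by Gremban's double cover [12], which Barthelmé et al. [2] combined with forest sampling to estimate traces.

In an unsigned undirected graph, $q_{ii}$ is the effective resistance between $i$ and an added apex node. Through the double cover, the algorithm of Chu et al. [3] therefore estimates the diagonal of an undirected signed graph with $m$ edges in $(m+n\epsilon^{-3/2})n^{o(1)}$ time. On expanders, effective resistances can be estimated in $\widetilde O(m/\epsilon)$ time [11].

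The exponent $2/3$ is known from bidirectional estimation, which combines local push [1] with random walks [17]. Improving on Kwok, Wei and Yang [14], Cui, Wei and Yang [8] estimate one effective resistance within $\epsilon$ in $\widetilde O(\gamma^{-4/3}\epsilon^{-2/3})$ time, where $\gamma$ is the spectral gap. They also prove single-pair query lower bounds. Their algorithm gives our bound for the diagonal of undirected graphs of bounded degree. In general, however, the gap of the apex graph can be as small as the order of the inverse maximum degree. Theorem 6.3 has no such dependence.

We also borrow several techniques. Random elimination orders appear in Kyng and Sachdeva [15], records in Cohen's least-element lists [5], and random terminals that shorten walks in Durfee et al. [10]. Solving a linear system on a small active set is the approach of [8] and of Li et al. [16], who obtain an almost-linear local PageRank algorithm for undirected graphs. We find the active set differently, by tuning the stopping probabilities of sampled walks, and need only one solve per set.

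## 3 Preliminaries

Let $\mathcal G=(V,E,w)$ be a signed digraph with $n\ge2$ nodes, signs $w_{uv}\in\{\pm1\}$, and no self-loops or parallel arcs. Let $A$ be its signed adjacency matrix, $d_v$ the out-degree of $v$, $D=\operatorname{diag}(d_v)$, and $L=D-A$. We write
$$\pi_v=1+d_v,\qquad \Pi=I+D,\qquad M=I+L=\Pi-A,\qquad P=\Pi^{-1}A.$$
A bar denotes the same object with all signs made positive. The graph is *Eulerian* if every node has equal in-degree and out-degree, ignoring signs. Connectivity is not required. An undirected edge is a pair of opposite arcs with the same sign.

In unit time, an algorithm may read a degree, an entry of $A$, or one item of an in- or out-adjacency list together with its sign. Arithmetic has unit cost. The notation $\widetilde O$ hides powers of $\log(n/(\epsilon\delta))$, and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$.

The *random walk* $X_0,X_1,\ldots$ terminates at its current node $v$ with probability $1/\pi_v$, and otherwise moves to a uniform out-neighbor. Let $\sigma_t$ be the product of the signs of its first $t$ arcs. For $U\subseteq V$, let $\zeta_U$ be the number of positions it occupies before terminating or leaving $U$. Writing $M_U$ and $P_U$ for principal submatrices, set
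$$G^U=(I-P_U)^{-1}=M_U^{-1}\Pi_U.$$
The Neumann series gives, for $u\in U$,
$$(G^Uf)(u)=\mathbb E_u\sum_{t<\zeta_U}\sigma_tf(X_t).\tag{1}$$

The next lemma collects standard facts. Part (c) is the second-moment case of Kac's moment bound.

**Lemma 3.1.**

(a) A walk from $v$ returns to $v$ with probability at most $1/2$. For $v\in U$, we have $2/3\le G^U_{vv}\le2$.

(b) For every $u$, $\mathbb E_u\sum_{t<\zeta_V}1/\pi_{X_t}=1$.

(c) Let $W$ be the sum of a nonnegative function along a terminating Markov chain. If $\mathbb EW\le a$ from every starting state, then $\mathbb EW^2\le2a^2$ from every starting state.

We use the Eulerian Laplacian solver of Cohen et al. [6] in the following form.

**Lemma 3.2.** Let $B$ be a real square matrix of order at most $n$ such that, for all $v$,
$$1+\max\Big\{\sum_{u\ne v}|B_{uv}|,\ \sum_{u\ne v}|B_{vu}|\Big\}\le B_{vv}\le2n.$$
For a coordinate vector $e$ and $\eta,p\in(0,1)$, one can compute $B^{-1}e$ within $\eta$ in every coordinate, with probability at least $1-p$, in time $\operatorname{nnz}(B)\operatorname{polylog}(n/(\eta p))$.

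## 4 Forest Sampling on the Double Cover

In this section, we remove the factor $\alpha/\beta$ for all signed digraphs. That factor comes from reweighting sampled forests by their negative cycles. Sampling on the double cover needs no reweighting.

The cover is the unsigned digraph on $V\times\{\pm1\}$ with arcs $(u,\tau)\to(v,\tau w_{uv})$. Sample a spanning converging forest of the cover by Wilson's algorithm, and let $(k_i,\tau_i)$ be the root of $(i,1)$. Following the variance reduction of [19, 20], define
$$Y_i=\frac{1+\tau_iA_{k_ii}}{\pi_i}.$$

**Theorem 4.1.** Let $\mathcal G$ be any signed digraph and let $\epsilon,\delta\in(0,1)$. Let $\widehat q_{ii}$ be the mean of $Y_i$ over $l=\lceil\frac92\epsilon^{-2}\ln(2/\delta)\rceil$ independent forests. All $n$ estimates are computed in expected time $O(ln)$, and for each $i$,
$$\mathbb P\big(|\widehat q_{ii}-q_{ii}|>\epsilon q_{ii}\big)\le\delta.$$

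Since $0<q_{ii}\le1$, this also gives additive error $\epsilon$.

## 5 Random Elimination on Eulerian Signed Graphs

In Sections 5 and 6, $\mathcal G$ is Eulerian. Reversing all arcs then gives an Eulerian signed graph $\mathcal G^*$ whose matrix is $M^\top$. Every statement about $\mathcal G$ also applies to $\mathcal G^*$, and a star marks the objects belonging to it.

### 5.1 Decomposition of the Forest Matrix

Number the nodes $1,\ldots,n$ in uniformly random order, and let $V_j=\{j,\ldots,n\}$. Let $x_j$ and $y_j$ be the column and the row of $M_{V_j}^{-1}$ indexed by $j$, both extended by zero to $V$. Put $R_j=x_j(j)=y_j(j)$.

Call $j$ a *record* of a walk if the walk visits $j$ before it visits any smaller node. The *sign* of this record is $\sigma_t$ at the first visit to $j$. Let $p_j(i)$ be the probability, for the given order, that $j$ is a record of the walk from $i$.

**Lemma 5.1.** For every order and all $i,k,j\in V$,
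$$q_{ik}=\sum_{h=1}^n\frac{x_h(i)\,y_h(k)}{R_h},\qquad \frac{2}{3\pi_j}\le R_j\le\frac2{\pi_j}.$$
Moreover, $x_j(i)/R_j$ is the expected sign of the record $j$ for the walk from $i$, counted as zero when $j$ is not a record. The same holds for $y_j(k)/R_j$ and the walk from $k$ in $\mathcal G^*$. In particular,
$$|x_j(i)|\le R_jp_j(i),\qquad |y_j(k)|\le R_jp_j^*(k).$$

Define
$$H=\log_2\big(200n(n+1)\big),\qquad \ell_j=2\big\lceil12(n/j)\ln(2n)\big\rceil,$$
so that $\sum_j\ell_j=O(n\log^2n)$. Call the order *good* if, in both $\mathcal G$ and $\mathcal G^*$,
$$\sum_jp_j(i)\le H\quad\text{for all }i,\qquad \mathbb E_i\zeta_{V_j}\le\ell_j\quad\text{for all }i\ge j.$$

**Lemma 5.2.** The order is good with probability at least $0.98$.

### 5.2 Walk Tables and Running Time Analysis

A single walk may have length of order $n$, so we cannot simulate new walks for every query. Instead, we store walks from all nodes in a shared structure.

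A *walk table* contains one independent *segment* for each $j$, namely the positions before time $\zeta_{V_j}$ of a walk from $j$. With the segment we store its prefix products of signs and its prefix sums of $1/\pi_v$. If the walk left $V_j$, we also store the node it entered and the sign of that last arc. To read the walk from $i$, follow the segment of $i$, then the segment of the node it entered, and so on.

**Lemma 5.3.** For a good order, a walk table is built in expected time $O(n\log^2n)$. The walk read from $i$ has the law of the random walk from $i$, and its number $\rho$ of records satisfies $\mathbb E\rho^2\le2H^2$. Given $j\le i$, put
$$\lambda_j(v)=\frac1{\pi_v}+\frac1{\ell_j},\qquad W=\sum_{t<\zeta_{V_j}}\lambda_j(X_t).$$
With $O(\rho)$ operations and one binary search, we can compute $W$, draw $t<\zeta_{V_j}$ with probability $\lambda_j(X_t)/W$, and return $X_t$ and $\sigma_t$.

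## 6 Sampling Algorithm for Estimating the Forest Matrix

Fix a power of two $s\ge2$. We compute all the vectors $x_j$ and $y_j$ up to remainders of size $O(1/s)$, in total time $\widetilde O(ns)$. A query then estimates the contribution of the remainders from $s$ samples, which leaves an error of $\widetilde O(s^{-3/2})$. In this section, $\widetilde O$ also hides powers of $\log s$.

### 6.1 Local Solutions with Small Residuals

To estimate a remainder from a single position of a walk, we need a residual that is small at every node. Algorithm LSR (Local Solution with small Residual) produces one.

Fix $j$, and let $c(v)$ be the least integer power of two with
$$c(v)\ge\frac1s\Big(1+\frac{\pi_v}{\ell_j}\Big).$$
For $\kappa:V_j\to[0,1]$, a *$\kappa$-walk* is a walk from $j$, ended when it leaves $V_j$, with one extra rule. At each arrival at a node $v$, including the start, it is first *frozen* with probability $\kappa(v)$, which ends it. The algorithm has the following steps.

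(i) Set $\kappa_0(v)=\min\{1,c(v)\}$ and $T=\log_2s$. All nodes are initially unlocked. Perform steps (ii) and (iii) for $t=0,\ldots,T-1$.

(ii) Run $N=\lceil Cs\ln(ns)\rceil$ independent $\kappa_t$-walks, where $C$ is a large absolute constant. Lock every unlocked node $v$ with $\kappa_t(v)<1$ that is visited by at least $2^{-t-2}N$ of them.

(iii) Set $\kappa_{t+1}(v)=\kappa_t(v)$ at locked nodes, and $\kappa_{t+1}(v)=\min\{1,2\kappa_t(v)\}$ elsewhere.

(iv) Let $S$ be the final set of locked nodes. Give up if $\sum_{v\in S}\pi_v>8Ts\ell_j$. Otherwise, use Lemma 3.2 to solve
$$\Big(\operatorname{diag}\Big(\frac{\pi_v}{1-\kappa_T(v)}\Big)_{v\in S}-A_S^\top\Big)y=(e_j)_S\tag{2}$$
within $1/(2ns)$ in every coordinate. Extend the result by zero and call it $\widetilde y_j$. If $j\notin S$, take $\widetilde y_j=0$.

The values of $\kappa_t$ are stored only at locked nodes. At any other node, $\kappa_t(v)=\min\{1,2^tc(v)\}$ is computed when needed.

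**Lemma 6.1.** For a good order, LSR runs in expected time $\widetilde O(s\ell_j)$. With probability at least $1-1/(200n)$, it yields sparse representations of $\widetilde y_j$ and of $r_j^*=e_j-M_{V_j}^\top\widetilde y_j$ such that
$$|r_j^*(v)|\le\frac6s\,\pi_v\lambda_j(v)\qquad\text{for all }v\in V_j.$$

Running LSR on $\mathcal G^*$ gives $\widetilde x_j$ and $r_j=e_j-M_{V_j}\widetilde x_j$ with the same bound.

### 6.2 Estimator for the Entries of the Forest Matrix

Obtain $\widehat x_j$ and $\widehat y_j$ from $\widetilde x_j$ and $\widetilde y_j$ by setting all entries of absolute value below $24/s$ to zero. For $i\ge j$, take a walk from $i$, draw $t$ as in Lemma 5.3, and define
$$\xi_j(i)=\widetilde x_j(i)-\widehat x_j(i)+\frac{W\sigma_t\,r_j(X_t)}{\pi_{X_t}\lambda_j(X_t)}.\tag{3}$$
For $i<j$, put $\xi_j(i)=0$. Define $\xi_j^*(k)$ in the same way from $\widetilde y_j$, $\widehat y_j$, $r_j^*$ and a walk from $k$ in $\mathcal G^*$.

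**Lemma 6.2.** Suppose that the order is good and all calls to LSR succeed. Then, for all $i$ and $j$,
$$\mathbb E\xi_j(i)=x_j(i)-\widehat x_j(i),\qquad \|\xi_j(i)\|_2\le\frac{41}s,\qquad |\widehat x_j(i)|\le2|x_j(i)|.$$
For each $i$, at most $sH/6$ indices $j$ have $\widehat x_j(i)\ne0$. The same statements hold for $\xi_j^*$, $y_j$ and $\widehat y_j$.

We now describe algorithm FMEQ (Forest Matrix Entry Query). Its preprocessing has three steps.

(i) Draw the order, and run LSR for every $j$ in both $\mathcal G$ and $\mathcal G^*$. For each node $v$, list the nonzero values $\widehat x_j(v)$ and $\widehat y_j(v)$.

(ii) For every $j$, average $s$ independent copies of $\widehat x_j(j)+\xi_j(j)$, using new walks inside $V_j$. Project the average onto the interval $[2/(3\pi_j),2/\pi_j]$ and call the result $\widehat R_j$.

(iii) Independently build $s$ pairs of walk tables. Each pair has one table for $\mathcal G$ and one for $\mathcal G^*$.

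To answer a query $(i,k)$, put $b_j=\widehat x_j(i)/\widehat R_j$. From each pair of tables, read the walk $X$ from $i$ in $\mathcal G$ and the walk $X^*$ from $k$ in $\mathcal G^*$. Draw an index $J$ with probability $|b_J|/\|b\|_1$, and compute
$$Z=\|b\|_1\operatorname{sign}(b_J)\,\xi_J^*(k)+\sum_{j\text{ a record of }X^*}\sigma^*_{(j)}\,\xi_j(i).\tag{4}$$
Here $\sigma^*_{(j)}$ is the sign of the record $j$, and the first term is zero if $b=0$. The variables $\xi_j(i)$ use $X$, while $\xi_J^*(k)$ uses $X^*$. With $Z_1,\ldots,Z_s$ the values from the $s$ pairs, the estimate is
$$\widehat q_{ik}=\sum_jb_j\widehat y_j(k)+\frac1s\sum_{a=1}^sZ_a.\tag{5}$$

We take $s$ to be the least power of two with $s\ge(5500H/\epsilon)^{2/3}$. FMEQ keeps $O(\log(n/\delta))$ independent copies of the whole construction and returns the median of their estimates. A copy that exceeds 50 times the expected-time bound for its preprocessing, or for the query, is stopped and contributes zero.

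**Theorem 6.3 (Main theorem).** Let $\mathcal G$ be an Eulerian signed digraph, for example any undirected signed graph, and let $\epsilon,\delta\in(0,1)$. Algorithm FMEQ preprocesses $\mathcal G$ in $\widetilde O(n\epsilon^{-2/3})$ time. For any $i,k\in V$, it then returns in $\widetilde O(\epsilon^{-2/3})$ time a number that is within $\epsilon$ of $q_{ik}$ with probability at least $1-\delta/n^2$.

In particular, in $\widetilde O(n\epsilon^{-2/3})$ time it estimates all diagonal entries within $\epsilon$, with probability at least $1-\delta$.

## 7 Lower Bounds

We now show that the bounds for the diagonal in Theorems 4.1 and 6.3 are optimal. This holds even if the underlying unsigned graph is known and only reading a sign has a cost.

**Theorem 7.1.** There are constants $n_0$ and $\epsilon_0>0$ such that the following holds for $n\ge n_0$ and $0<\epsilon\le\epsilon_0$. Suppose that an algorithm outputs estimates of all diagonal entries, each of which meets the stated error with probability at least $2/3$. Then, on some input, the expected number of signs it reads is

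(a) $\Omega(\min\{n^2,n\epsilon^{-2/3}\})$ for additive error $\epsilon$ on undirected signed graphs;

(b) $\Omega(\min\{n^2,n\epsilon^{-2}\})$ for relative error $\epsilon$ on undirected signed graphs;

(c) $\Omega(\min\{n^2,n\epsilon^{-2}\})$ for additive error $\epsilon$ on signed digraphs.

The hard instances consist of cliques with $d$ nodes and about $d/2$ negative edges. Changing the number of negative edges by order $\sqrt d$ moves the diagonal entries by order $d^{-3/2}$. Detecting this change requires reading a constant fraction of the clique.

## 8 Conclusions

We determined the cost of estimating the diagonal of the forest matrix of a signed graph in terms of $n$ and $\epsilon$. Negative cycles do not increase this cost, while directions do. For additive error, the optimal bound is $\Theta(n\epsilon^{-2})$ on general digraphs and $\widetilde\Theta(n\epsilon^{-2/3})$ on undirected and Eulerian graphs. In the latter case, the same preprocessing serves every entry of the matrix.

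Our results are theoretical. FMEQ has not been implemented, and its constants and logarithmic factors have not been optimized. It remains open whether its query time can be reduced without more preprocessing.

## References

[1] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[2] S. Barthelmé, N. Tremblay, A. Gaudillière, L. Avena, P.-O. Amblard. Estimating the inverse trace using random forests on graphs. arXiv:1905.02086, 2019.

[3] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.

[4] P. Chebotarev, E. Shamis. The matrix-forest theorem and measuring relations in small social groups. Automation and Remote Control, 1997.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.

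[6] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018. arXiv:1811.10722.

[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS, 2016.

[8] G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[9] T. Cover, J. Thomas. Elements of Information Theory. Second edition, Wiley, 2006.

[10] D. Durfee, Y. Gao, G. Goranci, R. Peng. Fully dynamic spectral vertex sparsifiers and applications. STOC, 2019.

[11] R. V. Dwaraknath, I. Karmarkar, A. Sidford. Towards optimal effective resistance estimation. arXiv:2306.14820, 2023.

[12] K. Gremban. Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems. PhD thesis, Carnegie Mellon University, 1996.

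[13] Y. Jin, Q. Bao, Z. Zhang. Forest distance closeness centrality in disconnected graphs. ICDM, 2019.

[14] T. C. Kwok, Z. Wei, M. Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. ITCS, 2026.

[15] R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS, 2016.

[16] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.

[17] P. Lofgren, S. Banerjee, A. Goel. Bidirectional PageRank estimation: from average-case to worst-case. arXiv:1507.08705, 2015.

[18] P. Marchal. Loop-erased random walks, spanning trees and Hamiltonian cycles. Electronic Communications in Probability, 2000.

[19] H. Sun, Z. Zhang. Efficient computation for diagonal of forest matrix via variance-reduced forest sampling. WWW, 2024. arXiv:2606.26599.

[20] H. Sun, Z. Zhang. Fast estimation for forest matrix of signed graphs. ICML, 2026. arXiv:2606.26608.

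[21] A. van der Grinten, E. Angriman, M. Predari, H. Meyerhenke. New approximation algorithms for forest closeness centrality – for individual vertices and vertex groups. arXiv:2101.06192, 2021.

[22] D. B. Wilson. Generating random spanning trees more quickly than the cover time. STOC, 1996.

## A Proofs

### A.1 Proof of Lemma 3.1

The entry $\bar q_{uv}=\bar G^V_{uv}/\pi_v$ is the probability that the walk from $u$ terminates at $v$. These probabilities sum to one over $v$, which proves (b).

The $(v,v)$ entry of $\bar Q\bar M=I$ gives
$$\bar G^V_{vv}=\pi_v\bar q_{vv}=1+\sum_{k:(k,v)\in E}\bar q_{vk}\le2.$$
The number of visits to $v$ from $v$ is geometric with this mean, so the return probability is at most $1/2$. Splitting a walk at its returns gives $G^U_{vv}=1/(1-g)$, where $g$ is the expected sign at the first return inside $U$, counted as zero if there is none. Since $|g|\le1/2$, part (a) follows.

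For (c), let $W=\sum_tf(X_t)$. Then $W^2\le2\sum_tf(X_t)\sum_{t'\ge t}f(X_{t'})$. The Markov property at time $t$ gives $\mathbb EW^2\le2a\,\mathbb EW\le2a^2$. ∎

### A.2 Proof of Lemma 3.2

An Eulerian Laplacian $\mathcal L$ is a matrix with nonpositive off-diagonal entries and zero row and column sums. Put $\mathcal U=(\mathcal L+\mathcal L^\top)/2$ and $\|x\|_{\mathcal U}^2=x^\top\mathcal Ux$. Corollary 1.2 of [6] states the following. For $\mathcal L$ of order $n'$, $b\perp\mathbf1$ and $\eta'\in(0,1/2)$, one can compute, with high probability, a vector $x$ with
$$\|x-\mathcal L^\dagger b\|_{\mathcal U}\le\eta'\|\mathcal L^\dagger b\|_{\mathcal U}$$
in time $O(\operatorname{nnz}(\mathcal L)\log^{O(1)}n'\log(1/\eta'))$.

We apply the standard reductions of [7, 12]. Write $B=B_0+B_1$, where $B_1$ consists of the positive off-diagonal entries, and put
$$B'=\begin{pmatrix}B_0&-B_1\\-B_1&B_0\end{pmatrix}.$$
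Its off-diagonal entries are nonpositive, and its row and column sums are at least one. Append a row and a column that make all these sums zero. The result is an Eulerian Laplacian $\mathcal L$ whose kernel is spanned by $\mathbf 1$.

For $z=B^{-1}e$, we have $\mathcal L(z,-z,0)=(e,-e,0)$. The symmetric parts of $B$ and $B'$ dominate the identity. Hence $\|(z,-z,0)\|_{\mathcal U}^2=2e^\top z\le2$, and $\|\cdot\|_{\mathcal U}$ dominates the Euclidean norm on vectors whose last coordinate is zero.

Take $\eta'=\eta/2$, and subtract the last coordinate of $x$ from all its coordinates. The first block then approximates $z$ within $\eta$. Coordinatewise medians of $O(\log(n/p))$ runs reduce the failure probability to $p$. Systems of constant order are solved directly. ∎

### A.3 Proof of Theorem 4.1

We use two properties of Wilson's algorithm on an unsigned digraph [18, 22]. The root of each node has the law of the terminal node of the walk from that node. The expected running time is $O(\operatorname{tr}\bar G^V)$. By Lemma 3.1(a), applied to the cover, one forest costs $O(n)$ in expectation.

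The walk from $(i,1)$ in the cover is $(X_t,\sigma_t)$. By (1),
$$\mathbb E[\tau_i\mathbf 1\{k_i=k\}]=G^V_{ik}/\pi_k=q_{ik}.$$
Using $QM=I$, we obtain
$$\mathbb E[\pi_iY_i]=1+\sum_kq_{ik}A_{ki}=\pi_iq_{ii}=G^V_{ii}\ge2/3.$$
Since $\pi_iY_i\in[0,2]$, Hoeffding's inequality bounds the probability of relative error above $\epsilon$ by $2\exp(-2l\epsilon^2/9)\le\delta$. ∎

### A.4 Proof of Lemma 5.1

Write $G^j=G^{V_j}$, extended by zero, and let $G^{n+1}=0$. Then
$$x_j(i)=G^j_{ij}/\pi_j,\qquad y_j(k)=G^j_{jk}/\pi_k,\qquad R_j=G^j_{jj}/\pi_j.$$
The bounds on $R_j$ follow from Lemma 3.1(a).

Let $g_j(i)$ be the expected sign of the record $j$ for the walk from $i$. Splitting the walks in $V_j$ that visit $j$ at their first visit gives
$$G^j_{ik}-G^{j+1}_{ik}=g_j(i)\,G^j_{jk}.$$
Taking $k=j$ shows that $g_j(i)=x_j(i)/R_j$. Dividing by $\pi_k$ and summing over $j$ gives the formula for $q_{ik}$. The statement about $y_j$ follows because $x_j^*=y_j$ and $R_j^*=R_j$. ∎

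### A.5 Proof of Lemma 5.2

Fix a node $i$ of the graph, and generate its walk before drawing the order.

Suppose that the walk visits $K$ distinct nodes. The $a$-th of them is a record with probability $1/a$, and these events are independent. The number $\rho$ of records therefore satisfies $\mathbb E2^\rho=\prod_{a\le K}(1+1/a)\le n+1$, for every fixed walk. Since $\sum_jp_j(i)=\mathbb E[\rho\mid\text{order}]$, the inequalities of Jensen and Markov give
$$\mathbb P\Big(\sum_jp_j(i)>H\Big)\le(n+1)2^{-H}=\frac1{200n}.$$
Over all $i$ and both graphs, the first condition fails with probability at most $0.01$.

Next, let $K_j$ be the number of distinct nodes visited before the walk first meets $V\setminus V_j$. We have $K_1\le n\le\ell_1/2$. For $j\ge2$, the event $K_j\ge\ell_j/2$ requires the first $\ell_j/2$ distinct nodes to lie in $V_j$. Hence
$$\mathbb P(K_j\ge\ell_j/2)\le\Big(1-\frac{j-1}n\Big)^{\ell_j/2}\le(2n)^{-6}.$$
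By Markov's inequality, the conditional probability of this event given the order exceeds $1/n$ with probability at most $n(2n)^{-6}$. The union over $i$, $j$ and both graphs has probability at most $2n^3(2n)^{-6}<0.01$.

For every remaining order, $\mathbb E_iK_j\le(\ell_j/2-1)+n\cdot(1/n)=\ell_j/2$. Once a node is reached, its expected number of visits is at most two by Lemma 3.1(a). Thus $\mathbb E_i\zeta_{V_j}\le\ell_j$. ∎

### A.6 Proof of Lemma 5.3

The expected total length of the segments is at most $\sum_j\ell_j=O(n\log^2n)$.

The starting nodes of successive segments strictly decrease, so no segment is used twice. By the strong Markov property, their concatenation is a random walk from $i$. Its records are exactly these starting nodes. They form a terminating Markov chain whose expected length from every state is at most $H$. Lemma 3.1(c) gives $\mathbb E\rho^2\le2H^2$.

The positions before $\zeta_{V_j}$ are those of the segments whose starting node is at least $j$. The $\lambda_j$-weight of a prefix of a segment is its stored sum plus its length divided by $\ell_j$. One pass over the segments therefore computes $W$ and the sign at the start of each segment. A second pass selects a segment in proportion to its weight, and a binary search selects the position within it. ∎

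### A.7 Proof of Lemma 6.1

Let $h_t(v)$ be the probability that a $\kappa_t$-walk visits $v$. Since $\kappa_t$ is nondecreasing in $t$, $h_t$ is nonincreasing in $t$.

Condition on the stages before $t$, and note that $2^{-t}\ge1/s$. For $C$ large enough, Chernoff bounds and a union bound over $t$ and $v$ show that the following hold with probability at least $1-1/(400n)$:

- every node with $h_t(v)\ge2^{-t-1}$ is visited by at least $2^{-t-2}N$ walks of stage $t$;
- no node with $h_t(v)\le2^{-t-3}$ is visited by that many.

Assume that this event occurs.

*An invariant.* We claim that
$$\kappa_t(v)h_t(v)\le c(v)\qquad(0\le t\le T).\tag{6}$$
This is clear for $t=0$. If $\kappa_{t+1}(v)=\kappa_t(v)$, it is preserved because $h_{t+1}(v)\le h_t(v)$. Otherwise $v$ was unlocked, had $\kappa_t(v)<1$, and was not locked in stage $t$. Then $h_{t+1}(v)\le h_t(v)<2^{-t-1}$ and $\kappa_{t+1}(v)\le2^{t+1}c(v)$. This proves (6).

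*The volume of $S$.* A node locked in stage $t$ has $\kappa_t(v)=2^tc(v)$ and $h_t(v)>2^{-t-3}$. So a $\kappa_t$-walk is frozen at $v$ with probability at least $c(v)/8$. A walk is frozen at most once, so the values $c(v)$ of the nodes locked in one stage sum to at most 8. Since $\pi_v\le s\ell_jc(v)$,
$$\sum_{v\in S}\pi_v\le8Ts\ell_j,$$
and the algorithm does not give up.

*The residual.* Write $\kappa=\kappa_T$. Outside $S$ we have $\kappa=1$, because $2^Tc(v)\ge1$. On $S$ we have $\kappa\le1/2$, because $\kappa(v)$ is a power of two smaller than one.

Let $u(v)$ be the expected sum of the signs $\sigma_t$ over all arrivals of a $\kappa$-walk at $v$. Lemma 3.1(a) gives $|u(v)|\le2h_T(v)$. Define
$$y(v)=\frac{(1-\kappa(v))\,u(v)}{\pi_v},$$
which vanishes outside $S$. Every arrival other than the start uses an arc, so $u=e_j+A_{V_j}^\top y$. Restricted to $S$, this is equation (2). On all of $V_j$, it gives
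$$(e_j-M_{V_j}^\top y)(v)=u(v)-\pi_vy(v)=\kappa(v)u(v).$$
By (6), this has absolute value at most $2c(v)$.

The matrix in (2) has diagonal entries in $[\pi_v,2\pi_v]$. Because $\mathcal G$ is Eulerian, its absolute off-diagonal sums in row $v$ and in column $v$ are both at most $d_v$. Thus Lemma 3.2 applies, and we use it with $p=1/(400n)$. The solver error changes the residual at $v$ by at most $(\pi_v+d_v)/(2ns)\le1/s\le c(v)$. Therefore
$$|r_j^*(v)|\le3c(v)\le\frac6s\Big(1+\frac{\pi_v}{\ell_j}\Big)=\frac6s\,\pi_v\lambda_j(v).$$

*Running time.* The walks take at most $TN\ell_j$ steps in expectation. Forming (2) and computing $r_j^*$ require only the arcs with tail in $S$, of which there are at most $8Ts\ell_j$. With balanced search trees for sparse vectors, the expected time, including the solve, is $\widetilde O(s\ell_j)$. ∎

### A.8 Proof of Lemma 6.2

All quantities vanish for $i<j$, so let $i\ge j$. Let $F$ be the last term of (3). Averaging first over $t$ and then using (1),
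$$\mathbb EF=\mathbb E_i\sum_{t<\zeta_{V_j}}\frac{\sigma_tr_j(X_t)}{\pi_{X_t}}=(M_{V_j}^{-1}r_j)(i)=x_j(i)-\widetilde x_j(i).$$
This proves the formula for the mean.

Lemma 6.1 gives $|F|\le6W/s$. By Lemma 3.1(b) and the goodness of the order, $\mathbb EW\le2$ from every node of $V_j$. Hence $\mathbb EW^2\le8$ by Lemma 3.1(c). It follows that
$$|x_j(i)-\widetilde x_j(i)|\le\frac{12}s,\qquad \|\xi_j(i)\|_2\le\frac{24+6\sqrt8}s\le\frac{41}s.$$

If $\widehat x_j(i)\ne0$, then $|\widetilde x_j(i)|\ge24/s$. So $|x_j(i)|\ge12/s$ and $|\widehat x_j(i)|\le2|x_j(i)|$. Since $R_j\le2$, Lemma 5.1 then gives $p_j(i)\ge6/s$. At most $sH/6$ indices $j$ can satisfy this. The same argument applies in $\mathcal G^*$. ∎

### A.9 Proof of Theorem 6.3

Consider one copy, at first without time limits. By Lemmas 5.2 and 6.1, with probability at least $0.97$ the order is good and all $2n$ calls to LSR succeed. Fix such an order and such outputs.

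*The pivots.* Projection onto an interval containing $R_j$ cannot increase the error. Lemmas 5.1 and 6.2 therefore give
$$\mathbb E|\widehat R_j-R_j|\le41s^{-3/2},\qquad R_j\le3\widehat R_j.$$
Consequently $|b_j|\le6p_j(i)$ and $\|b\|_1\le6H$.

*The bias.* Condition also on all $\widehat R_j$. The first term of (4) has mean $\sum_jb_j(y_j(k)-\widehat y_j(k))$. The walks $X$ and $X^*$ are independent, so by Lemmas 5.1 and 6.2 the second term has mean $\sum_j(x_j(i)-\widehat x_j(i))y_j(k)/R_j$. Thus the conditional mean $\mu$ of (5) satisfies
$$\mu-q_{ik}=\sum_j\widehat x_j(i)y_j(k)\Big(\frac1{\widehat R_j}-\frac1{R_j}\Big)=\sum_jb_j\frac{y_j(k)}{R_j}(R_j-\widehat R_j).$$
Since $|y_j(k)|\le R_j$,
$$\mathbb E|\mu-q_{ik}|\le6\sum_jp_j(i)\,\mathbb E|\widehat R_j-R_j|\le246Hs^{-3/2}.$$

*The fluctuation.* Still conditioning on the $\widehat R_j$, the first term of (4) has $L^2$ norm at most $6H\cdot41/s=246H/s$. Given a walk $X^*$ with $\rho^*$ records, the triangle inequality bounds the $L^2$ norm of the second term by $41\rho^*/s$. This step needs no independence among its summands. By Lemma 5.3, averaging over $X^*$ gives a norm of at most $41\sqrt2H/s\le58H/s$.

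Hence $\|Z\|_2\le304H/s$. The variables $Z_1,\ldots,Z_s$ are conditionally independent, so $\mathbb E|\widehat q_{ik}-\mu|\le304Hs^{-3/2}$. Altogether,
$$\mathbb E|\widehat q_{ik}-q_{ik}|\le550Hs^{-3/2}\le\epsilon/10.$$
By Markov's inequality, the error exceeds $\epsilon$ with probability at most $0.1$.

*Running time.* For a good order, each of the three preprocessing steps has expected cost $\widetilde O(s\sum_j\ell_j)=\widetilde O(ns)$. In a query, $b$ has at most $sH/6$ nonzero entries. So the first sum in (5) and the $s$ draws of $J$ cost $\widetilde O(s)$. If $X$ and $X^*$ have $\rho$ and $\rho^*$ records, Lemma 5.3 evaluates (4) with $O(\rho\rho^*)$ operations and searches. By independence, $\mathbb E[\rho\rho^*]\le H^2$. The expected query time is thus $\widetilde O(s)$.

Each of the two time limits adds at most $0.02$ to the failure probability. One copy therefore fails with probability at most $0.03+0.1+0.04<1/4$. By Hoeffding's inequality, the median of $O(\log(n/\delta))$ copies fails with probability at most $\delta/n^2$. Since $s=\widetilde O(\epsilon^{-2/3})$, the theorem follows. ∎

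### A.10 Proof of Theorem 7.1

Let $d\le n$ exceed a large absolute constant. Consider the undirected clique on $\{1,\ldots,d\}$. In *type* $a\in\{0,1\}$, each edge is negative independently with probability
$$\theta_a=\frac{1+40a/\sqrt d}{d}.$$
Let $B$ be the $0/1$ adjacency matrix of the negative edges, and let $\nu$ be their number. Call the clique *typical* if $|\nu-\mathbb E\nu|\le8\sqrt d$ and every node meets at most $\ln d$ negative edges.

The variance of $\nu$ is at most $d$, so the first condition fails with probability at most $1/64$. The second fails with probability at most $d(2e/\ln d)^{\ln d}=o(1)$. Hence a clique of either type is typical with probability at least $0.98$. The two means of $\nu$ differ by at least $19\sqrt d$. So typical values of $\nu$ in type 1 exceed those in type 0 by at least $3\sqrt d$, and all of them are at most $2d$.

*The forest matrix of a typical clique.* We have $M=K-\mathbf1\mathbf1^\top$, where $K=(d+1)I+2B$. Let $g=K^{-1}\mathbf 1$. The row sums of $B$ are at most $\ln d$, so the Neumann series gives
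$$(d+1)(K^{-1})_{uv}=\mathbf1\{u=v\}+O\Big(\frac{\ln d}d\Big),\qquad (d+1)g_u=1-\frac{2(B\mathbf1)_u}{d+1}+O\Big(\frac{\ln^2d}{d^2}\Big).$$
Summing the second formula over $u$ yields
$$(d+1)(1-\mathbf1^\top g)=1+\frac{4\nu}{d+1}+O\Big(\frac{\ln^2d}d\Big).$$
By the Sherman–Morrison formula, $Q=K^{-1}+gg^\top/(1-\mathbf1^\top g)$. Therefore
$$(d+1)q_{uv}=\mathbf1\{u=v\}+\varphi+O\Big(\frac{\ln^2d}d\Big),\qquad \varphi=\Big(1+\frac{4\nu}{d+1}\Big)^{-1}\in\Big[\frac19,1\Big].\tag{7}$$
The typical ranges of $\varphi$ in the two types are separated by $\Omega(d^{-1/2})$, which dominates the error term. So $q_{11}=\Theta(1/d)$, and its two typical ranges are separated by $\Omega(d^{-3/2})$.

*The directed variant.* Delete all arcs leaving node 1 except $(1,2)$, and make that arc positive. Let $Q'$ be the new forest matrix. Rows $2,\ldots,d$ of $M$ are unchanged. Their common kernel is one-dimensional and contains the first columns of both $Q$ and $Q'$, so these columns are proportional. The new first row gives $2q'_{11}-q'_{21}=1$. By (7),
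$$q'_{11}=\frac1{2-q_{21}/q_{11}}=\frac{1+\varphi}{2+\varphi}+O\Big(\frac{\ln^2d}d\Big).$$
The derivative of the main term in $\varphi$ is at least $1/9$. Hence the two typical ranges of $q'_{11}$ are separated by $\Omega(d^{-1/2})$.

For a sufficiently small constant $c_0>0$, choose $d=\min\{n,\lfloor c_0\epsilon^{-2/3}\rfloor\}$ in case (a), and $d=\min\{n,\lfloor c_0\epsilon^{-2}\rfloor\}$ in cases (b) and (c). The constants $n_0$ and $\epsilon_0$ ensure that $d$ is large enough. Use the directed variant in case (c). In every case, comparing an accurate estimate for node 1 with a fixed threshold identifies the type of a typical clique.

*Many cliques.* Take $\lfloor n/d\rfloor$ independent cliques, and add isolated nodes to reach $n$ nodes. Under the distribution $\mathcal P_0$, all cliques have type 0. Under $\mathcal P_h$, for $h\ge1$, only clique $h$ has type 1.

The algorithm's estimate for node 1 of clique $h$ identifies that clique's type with probability at least $0.98\cdot\frac23>0.65$ under both distributions. Its transcripts under $\mathcal P_0$ and $\mathcal P_h$, including its random choices, thus have total variation distance at least $0.3$. By Pinsker's inequality [9], their Kullback–Leibler divergence is at least $0.18$.

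Let $N_h$ be the number of distinct edges of clique $h$ whose sign is read. By the chain rule, the same divergence equals
$$\mathbb E_{\mathcal P_0}[N_h]\cdot\mathrm{KL}\big(\mathrm{Ber}(\theta_0)\,\|\,\mathrm{Ber}(\theta_1)\big)\le\mathbb E_{\mathcal P_0}[N_h]\,\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le\frac{3200}{d^2}\,\mathbb E_{\mathcal P_0}[N_h].$$
Hence $\mathbb E_{\mathcal P_0}N_h=\Omega(d^2)$ for every $h$. Summing over the cliques, the algorithm reads $\Omega(nd)$ signs in expectation under $\mathcal P_0$, and therefore on some input. Substituting the chosen values of $d$ proves (a), (b) and (c). ∎
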